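\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pset}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tb}{\bar\tau}
\newcommand{\tmix}{t_{\rm mix}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assump}{Assumption}

\title{Dimension-Free Minimax Rates of Nonsmooth Convex Optimization\\ for Every Observed Finite Irreducible Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a nonsmooth convex objective from subgradients sampled along a Markov chain. The states are observed, each visit gives one subgradient, and the individual losses may be nonconvex. Existing rates involve the mixing time and logarithmic factors, and the corresponding lower bounds use specially built chains. We determine the dimension-free minimax rate for every finite irreducible chain, for all horizons $T$ above a threshold that depends on the chain. Let $\mu$ be the stationary distribution, $Z$ the deviation matrix, and $\tb=1+\sum_{\xi,\xi'}\mu(\xi)|Z(\xi,\xi')|$. The optimal mean squared error is $\Theta(\tb/T)$ for strongly convex objectives whose samples grow at most linearly. The optimal objective gap is $\Theta(\sqrt{\tb/T})$ for convex objectives on a ball with bounded samples. The constants do not depend on the chain, and there are no logarithmic factors. The upper bounds need no knowledge of the transition matrix. The lower bounds hold in high dimension, even for methods that know the whole trajectory in advance.
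\end{abstract}

\section{Introduction}
In reinforcement learning and in random-walk learning over networks, stochastic gradient descent ({\sf SGD}) receives its samples from a Markov chain. How much slower must optimization be than with independent samples, and which property of the chain decides this?

Doan, Nguyen, Pham and Romberg \cite{Doan} study this question under very weak assumptions. Their state space is finite, their losses may be nonconvex and nonsmooth, and their subgradients may grow linearly. For strongly convex objectives they state the rate $\Ocal(\log T/T)$ and attribute the logarithm to mixing. We start from their model.

The other answers in the literature are also phrased through the worst-case mixing time $\tmix$. For convex losses, the authors of \cite{Duchi} prove the rate $\Ocal(\sqrt{\tmix\log T/T})$; see \cite{Biyikoglu,Fort} for recent work on mirror descent with dependent data. The multilevel method of \cite{Dorfman} attains this rate up to further logarithms without knowing $\tmix$, and \cite{Beznosikov} treats smooth problems. The lower bounds in \cite{Duchi,Nagaraj,Beznosikov,Sarkar} show that \emph{some} process with a given mixing time is hard. They do not say what the chain at hand costs. A lower bound for general chains is given in \cite{Even}, for smooth finite sums and in terms of hitting times. To our knowledge, no matching bounds for general chains are known in nonsmooth optimization.

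\subsection{Main contributions}
Let $P$ be an irreducible transition matrix on a finite set $\Scal$, with stationary distribution $\mu$. Let $\Pi$ be the matrix whose rows all equal $\mu$, and define
\begin{align}
Z=(I-P+\Pi)^{-1}-\Pi,\qquad \tb=\tb(P)=1+\sum_{\xi,\xi'}\mu(\xi)\,|Z(\xi,\xi')|.\label{eq:tb}
\end{align}
For aperiodic chains, $Z=\sum_{k\ge0}(P^k-\Pi)$. Theorems \ref{thm:upper} and \ref{thm:lower} show that, when the states are observed and $T\ge T_0(P)$, the dimension-free minimax errors are
\begin{align*}
\E\|\hat x-x^*\|^2\asymp \tb/T\quad\text{(strongly convex)},\qquad
\E f(\hat x)-f^*\asymp\sqrt{\tb/T}\quad\text{(convex)},
\end{align*}
with constants independent of the chain. Thus $T$ steps of the chain are worth $\Theta(T/\tb)$ independent samples. Neither reversibility nor aperiodicity is assumed. We note three consequences.

\emph{The factor $\log T$ is unnecessary.} For aperiodic chains, summing $\|P^k(\xi,\cdot)-\mu\|_1\le2\cdot2^{-\lfloor k/\tmix\rfloor}$ gives $\tb\le1+4\tmix$.

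\emph{The mixing time can overstate the cost by any factor.} The two-state chain with $P(0,1)=a$ and $P(1,0)=b$ has $\tb=1+4ab/(a+b)^3$. For $a=b^2$ and $b\to0$, we have $\tb\le5$ while $\tmix\asymp1/b$.

\emph{The spectral gap can understate the cost by any factor.} Suppose that $P$ is lazy, reversible and transitive. All rows of $Z$ then have the same $\ell_1$ norm. The identity $\frac1n\sum_{k<n}P^k-\Pi=\frac1n(I-P^n)Z$ shows that the Ces\`aro mixing time is $\Ocal(\tb)$. For lazy reversible chains this time is within universal constants of $\tmix$ \cite{Aldous,PeresSousi}. Hence $\tb\asymp\tmix$, and the full mixing time must be paid on \emph{every} such chain. On the hypercube $\{0,1\}^m$ the cost is $m\log m$, although the relaxation time is $m$. On bounded-degree Cayley expanders it is $\log|\Scal|$, although the relaxation time is bounded.

We do not determine the minimax rate for hidden states, for short horizons, in fixed dimension, or when every individual loss is convex.

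Our upper bound uses the splitting technique of \cite{Nummelin}, gradient estimates over regeneration cycles as in \cite{Marbach}, and the occupation identity for stopping rules \cite{LovaszWinkler}. Our lower bound starts from the max-function of \cite{NY}, with a random rotation as in \cite{Woodworth}. Placing consecutive pieces of a hard function on distant nodes is an idea from \cite{Arjevani,Scaman}. The new ingredient is that each subgradient records the state at which it was obtained, and the next useful direction is available only at states that are hard to reach from the recorded one. To find such states in an arbitrary chain, we apply the second moment argument of \cite{BPP} to segments of the trajectory.

\section{Stochastic optimization under Markov randomness}
We consider the problem
\begin{align*}
\underset{x\in\Xcal}{\text{minimize}}\; f(x)=\sum_{\xi\in\Scal}\mu(\xi)\,\Gcal(x;\xi),\qquad \Xcal\subseteq\R^d,
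\end{align*}
with solution $x^*$ and value $f^*$. Each loss $\Gcal(\cdot;\xi)$ is locally Lipschitz, and $G(x;\xi)$ is a measurable selection of its Clarke subdifferential such that
\[
g(x)=\sum_\xi\mu(\xi)G(x;\xi)\in\partial f(x).
\]
At each time $k=1,\dots,T$, a \emph{method} sees the state $\xi_k$, chooses any point $x\in\R^d$, and receives $G(x;\xi_k)$. It then returns $\hat x\in\Xcal$. It may be randomized and may use unlimited memory and computation, but it can query only the current state.

In this generality {\sf SGD} itself has to be modified. Take $P(0,0)=P(0,1)=1/2$ and $P(1,0)=1$, so that $\mu=(2/3,1/3)$. Let
\[
\Gcal(x;0)=\tfrac12(x-1)^2+\max\{x,7x\},\qquad \Gcal(x;1)=\tfrac12(x-1)^2-2\max\{x,7x\},
\]
and let $G$ be the left derivative. Then $f(x)=\frac12(x-1)^2$. Run {\sf SGD} from $x_1=0$ with $\alpha_k=4/k$. On the event $\xi_1=\xi_2=\xi_3=0$ we have $x_4=0$. Suppose that $k\ge4$ and $x_k\le0$. State $0$ gives $x_{k+1}\le0$. State $1$ gives $x_{k+1}\le3\alpha_k$ and is followed by state $0$, so $x_{k+2}\le\max\{0,3\alpha_k-6\alpha_{k+1}\}=0$. Hence $\limsup_k x_k\le0$ on this event, whereas $x^*=1$. Theorem 1 of \cite{Doan} therefore needs an additional assumption. Its proof applies the mixing bound at a point that depends on recent samples. We use no result from \cite{Doan}.

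\subsection{Assumptions and Preliminaries}
Below, $c$ and $C$ denote positive universal constants. We assume the following throughout.
\begin{assump}
The sequence $\{\xi_k\}$ is an irreducible Markov chain on a finite set $\Scal$, with transition matrix $P$ and stationary distribution $\mu$.
\end{assump}
We consider two classes of objectives. The first, with $\Lambda=M$, has the growth condition of \cite{Doan}.
\begin{assump}\label{as:sc}
$\Xcal=\R^d$, $f$ is $\sigma$-strongly convex, and $\|G(x;\xi)\|\le M+\Lambda\|x\|$ for all $x$ and $\xi$.
\end{assump}
\begin{assump}\label{as:cvx}
$\Xcal=\{\|x\|\le R\}$, $f$ is convex, and $\|G(x;\xi)\|\le M$ for all $x\in\Xcal$ and $\xi$.
\end{assump}

Let $X_0,X_1,\dots$ denote a copy of the chain. We have $(I-P)Z=I-\Pi$ and $\mu Z=0$. Let $L$ be a randomized stopping time with finite mean, and suppose that $X_0\sim\lambda$ and $X_L\sim\lambda'$. The row vector $m=\E\sum_{k<L}\delta_{X_k}$ satisfies $m(I-P)=\lambda-\lambda'$. Multiplying by $Z$ gives the occupation identity
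\begin{align}
\E\sum_{k<L}\delta_{X_k}=(\E L)\,\mu+(\lambda-\lambda')Z.\label{eq:occ}
\end{align}

We next introduce two time scales. For an integer $t\ge2$, let $J$ be independent of the chain with $\Pset(J=k)=\frac1t(1-\frac1t)^k$ for $k\ge0$, and let $K_t=\E P^J$. Put $\epsilon=2^{-16}$ and
\[
H_t=\{(\xi,\xi'):K_t(\xi,\xi')<\epsilon\mu(\xi')\}.
\]
With $T_B=\min\{k\ge0:X_k\in B\}$, define
\begin{align*}
t_*=\min\{t\ge2:(\mu\otimes\mu)(H_t)\le1/8\},\qquad h_*=\max_{\mu(B)\ge1/2}\E_\mu T_B .
\end{align*}
The first is the time that most states need to reach most other states. The second accounts for rare but long excursions. The following lemma shows that $\tb\asymp t_*+h_*$. It is used for both the upper and the lower bounds.

\begin{lem}\label{lem:rule}
There are a distribution $\nu$ and a randomized stopping time $L$ such that $X_L\sim\nu$ from every initial state. Moreover, $\ell=\E_\nu L\ge2$, and $r=\E_\nu L^2/\ell$ satisfies
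\begin{align*}
\tb\le1+8r,\qquad r\le C(t_*+h_*),\qquad t_*\le32\tb,\qquad h_*\le16\tb .
\end{align*}
\end{lem}

\begin{proof}
\emph{The rule.} Take $t=t_*$ and $K=K_t$. Let $B$ be the set of states whose row in $H_t$ has $\mu$-measure at most $1/4$, and define $B'$ in the same way for columns. By Markov's inequality, $\mu(B),\mu(B')\ge1/2$. For $\xi\in B$ and $\xi'\in B'$, the states $\zeta$ with $(\xi,\zeta)\notin H_t$ and $(\zeta,\xi')\notin H_t$ have measure at least $1/2$. Hence $K^2(\xi,\xi')\ge\epsilon^2\mu(\xi')/2$. With $\nu=\mu(\cdot\,|\,B')$ and $\kappa=\epsilon^2/4$, we obtain $K^2(\xi,\cdot)\ge\kappa\nu$ for $\xi\in B$.

The rule repeats the following attempt until it stops.
\begin{enumerate}
\item Wait until the chain is in $B$, say at $\xi$.
\item Run it for $J+J'$ more steps, where $J,J'$ are fresh independent copies of $J$. Call the resulting state $\xi'$.
\item Stop with probability $\kappa\nu(\xi')/K^2(\xi,\xi')$.
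\end{enumerate}
Given the past, an attempt stops at $\xi'$ with probability $\kappa\nu(\xi')$. Thus $X_L\sim\nu$. Also $\ell\ge2\E J\ge2$.

\emph{The bound on $r$.} Start from $\nu$. Let $\ell_i$ be the length of attempt $i$, set to zero if that attempt is not made, and let $a_i=\E\ell_i^2$. For $i<i'$, attempt $i'$ requires attempts $i+1,\dots,i'-1$ to fail. By the Cauchy--Schwarz inequality,
\[
\E\,\ell_i\ell_{i'}\le(1-\kappa)^{(i'-i-1)/2}\sqrt{a_ia_{i'}} .
\]
Summing gives $\E L^2\le(5/\kappa)\sum_ia_i$.

Let $h(\xi)=\E_\xi T_B$. The square of a waiting time is at most twice the sum, over its steps, of the time still to wait. By \eqref{eq:occ}, the squared waiting times therefore have total expectation at most $2\E\sum_{k<L}h(X_k)\le2\ell h_*$. Since $\E(J+J')^2\le4t\,\E(J+J')$, the squared lengths of step 2 have total expectation at most $4t\ell$. Thus $\sum_ia_i\le(4h_*+8t_*)\ell$.

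\emph{The bound on $\tb$.} Run the rule twice in succession from $\nu$, with lengths $L_1,L_2$. Given the history up to a time $k<L_1$, the state at time $L_1+L_2$ has law $\nu$. By \eqref{eq:occ}, the quantity $q(X_k)=\|(\delta_{X_k}-\nu)Z\|_1$ is at most twice the conditional mean of $L_1+L_2-k$. Summing over $k<L_1$ and using \eqref{eq:occ} again,
\[
\ell\,\E_\mu q\le2\E[L_1(L_1+L_2)]\le4\E_\nu L^2 .
\]
Since $\mu Z=0$, we have $\|\nu Z\|_1\le\E_\mu q$. Hence $\tb-1\le2\E_\mu q\le8r$.

\emph{The bound on $t_*$.} For every $t\ge2$ we have $K_t(I-P)=(I-K_t)/(t-1)$, so $K_t-\Pi=(Z-K_tZ)/(t-1)$. As $\mu K_t=\mu$,
\[
\tfrac12(\mu\otimes\mu)(H_t)\le\sum_\xi\mu(\xi)\|K_t(\xi,\cdot)-\mu\|_1\le\frac{2(\tb-1)}{t-1}.
\]
This gives $t_*\le2+32(\tb-1)$.

\emph{The bound on $h_*$.} Let $\mu(B)\ge1/2$ and $B_0=\{\xi\in B:\|Z(\xi,\cdot)\|_1\le4\tb\}$, so that $\mu(B_0)\ge1/4$. Apply \eqref{eq:occ} with $\lambda=\mu$ and $L=T_{B_0}$, and evaluate it on $B_0$. We obtain $\mu(B_0)\E_\mu T_{B_0}=(\lambda'Z)(B_0)\le4\tb$. Hence $\E_\mu T_B\le16\tb$.
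\end{proof}

\section{Finite-time analysis under Markov randomness}
We first give a variant of {\sf SGD} whose cost is $\tb$. We then prove that no method does better. The lower bound has two parts, one about the chain and one about the objective.

\subsection{Convergence analysis: strong convexity and convexity}
If $P$ is known, Lemma \ref{lem:rule} gives an exactly unbiased estimate of $g(x)$. One run of the rule removes the dependence on the past. During a second run, we add up the samples at $x$ and divide by $\ell$. By \eqref{eq:occ}, the result has conditional mean $g(x)$. For unknown $P$ we use an estimated rule and discard one more run, which squares the effect of the estimation error.

The method is as follows. Let $\widehat P$ be the empirical transition matrix of the first $\lfloor T/2\rfloor$ states. Build the rule of Lemma \ref{lem:rule} for $\widehat P$, with parameters $\hat\nu,\hat\ell,\hat r$. Set $x_1=0$ and $n=\lfloor T/(12\hat\ell)\rfloor$. For $i=1,\dots,n$, run the rule three times along the chain, and set
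\begin{align}
Y_i=\frac1{\hat\ell}\sum_{k\text{ in the third run}}G(x_i;\xi_k),\qquad x_{i+1}=\operatorname{Proj}(x_i-\alpha_iY_i).\label{eq:alg}
\end{align}
A run includes its starting time but not its stopping time. If $\widehat P$ is undefined or reducible, or if time runs out, the method returns $0$.

Put $V^2=2\bar M^2\hat r/\hat\ell$. The remaining choices depend on the class.
\begin{itemize}
\item Under Assumption \ref{as:sc}, take $\bar M=M(1+\Lambda/\sigma)$ and $\alpha_i=4/(\sigma(i+1))$, project onto the ball of radius $M/\sigma$, and return $x_{n+1}$. This ball contains $x^*$ because $\sigma\|x^*\|\le\|g(0)\|$.
\item Under Assumption \ref{as:cvx}, take $\bar M=M$ and $\alpha_i=R/(V\sqrt n)$, project onto $\Xcal$, and return the average of $x_1,\dots,x_n$.
\end{itemize}
In both cases every sample has norm at most $\bar M$. In the rest of this subsection, the constants in $\Ocal(\cdot)$ and $o(\cdot)$ depend only on $P$.

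\begin{lem}\label{lem:bias}
Let $e=\max_\xi\|\widehat P(\xi,\cdot)-P(\xi,\cdot)\|_1$. For large $T$, we have $e\le T^{-1/3}$ with probability $1-o(1/T)$. Condition on any such first half of the trajectory, and let all $n$ updates be completed, beyond time $T$ if necessary. Then time $T$ is exceeded with probability $o(1/T)$. Moreover, there is $a\ge1/2$ such that, given the history at the start of update $i$,
\[
\|\E Y_i-a\,g(x_i)\|\le b=\bar M\cdot\Ocal(T^{-2/3}),\qquad \E\|Y_i\|^2\le V^2 .
\]
\end{lem}

\begin{proof}
Except with exponentially small probability, every state is visited at least $\mu(\xi)T/4$ times in the first half. Successive departures from a state are independent. Hoeffding's inequality and a union bound over the numbers of visits give the first claim. On this event $\widehat P$ is irreducible for large $T$, and $\tb(\widehat P)\le2\tb(P)$ by continuity of \eqref{eq:tb}.

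In particular, the parameter $t_*(\widehat P)$ is bounded. Under either $P$ or $\widehat P$, an attempt has uniformly exponential tails and succeeds with probability at least $\kappa-\Ocal(e)$. Hence the length $L$ of a run has fourth moment $\Ocal(1)$ from every state. Couple the two chains from a common state. Their runs coincide except with probability $\Ocal(e)$. The first two moments of $L$ under $P$ and $\widehat P$ therefore differ by $\Ocal(\sqrt e)$.

Let $\Psi(\xi,\cdot)$ be the law of the stopping state under $P$. Every row of $\Psi$ is within $\Ocal(e)$ of $\hat\nu$. Thus $\Psi$ contracts total variation by a factor $\Ocal(e)$, and its stationary law $\nu'$ is within $\Ocal(e)$ of $\hat\nu$. After two runs, the conditional law of the state is within $\Ocal(e^2)$ of $\nu'$. A run started from $\nu'$ also ends with law $\nu'$, so by \eqref{eq:occ} its occupation measure is exactly $(\E_{\nu'}L)\mu$. This gives the bias bound with $a=\E_{\nu'}L/\hat\ell=1+o(1)$. The second moment bound follows from $\|Y_i\|\le\bar ML/\hat\ell$.

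Finally, given the history before any run, the length of the run after it has mean $(1+o(1))\hat\ell$. These means add up to at most $(1/4+o(1))T$. Center the lengths and treat the odd and the even runs separately. This gives two martingales with fourth moments $\Ocal(T^2)$. The $3n$ runs therefore exceed the remaining time with probability $\Ocal(T^{-2})$.
\end{proof}

\begin{thm}\label{thm:upper}
There is $T_0(P)$ such that, for all $T\ge T_0(P)$, all dimensions and all initial states, method \eqref{eq:alg} satisfies
\begin{align*}
\E\|\hat x-x^*\|^2&\le C\Big(1+\frac\Lambda\sigma\Big)^2\frac{M^2}{\sigma^2}\,\frac{\tb}{T}&&\text{under Assumption \ref{as:sc}},\\
\E f(\hat x)-f^*&\le CMR\sqrt{\tb/T}&&\text{under Assumption \ref{as:cvx}}.
\end{align*}
The method uses the observed states but no prior knowledge of $P$.
\end{thm}

\begin{proof}
The two errors never exceed $4M^2/\sigma^2$ and $2MR$, so the exceptional events of Lemma \ref{lem:bias} are negligible. Condition as in that lemma. By Lemma \ref{lem:rule}, $V^2/n\le C\bar M^2\hat r/T\le C\bar M^2\tb/T$. Also $b^2=\bar M^2\cdot o(1/T)$.

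Under Assumption \ref{as:sc}, let $e_i=\E\|x_i-x^*\|^2$. Since $\langle g(x),x-x^*\rangle\ge\sigma\|x-x^*\|^2$,
\[
e_{i+1}\le(1-\sigma\alpha_i)e_i+2\alpha_ib\sqrt{e_i}+\alpha_i^2V^2\le\Big(1-\frac{\sigma\alpha_i}2\Big)e_i+\frac{2\alpha_ib^2}\sigma+\alpha_i^2V^2 .
\]
Multiplying by $i(i+1)$ and summing gives $\sigma^2e_{n+1}\le4b^2+16V^2/n$.

Under Assumption \ref{as:cvx}, the same expansion and convexity give
\[
\frac an\sum_{i=1}^n\big(\E f(x_i)-f^*\big)\le\frac{RV}{\sqrt n}+2Rb .
\]
Jensen's inequality completes the proof.
\end{proof}

\subsection{Lower bound analysis: slow gates in an arbitrary chain}
A \emph{gate} consists of a nonempty set $U\subseteq\Scal$, a nonempty set $A(\zeta)\subseteq\Scal$ for each $\zeta\in U$, and a number $p>0$. Informally, a visit to $\zeta\in U$ gives a key that can be used only at states in $A(\zeta)$. Put $k_0=0$ and
\[
k_i=\min\{k:\ \xi_s\in U\text{ and }\xi_k\in A(\xi_s)\text{ for some }s\text{ with }k_{i-1}<s<k\}.
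\]
The number of passages is $N=\max\{i:k_i\le T\}$. The weights of the gate are
\[
u(\xi)=\frac{p\,\one_U(\xi)}{\mu(U)},\qquad v_\zeta(\xi)=\frac{p\,\one_{A(\zeta)}(\xi)}{\mu(A(\zeta))},\qquad w(\xi)=\max\Big\{u(\xi),\max_{\zeta\in U} v_\zeta(\xi)\Big\}.
\]
Both $u$ and $v_\zeta$ have $\mu$-mean $p$. We want gates with large $p$ and few passages. A method can collect a new key at every step, so we must control all pairs of times in a stretch of the trajectory at once. The next lemma does this without a union bound.

\begin{lem}\label{lem:pairs}
Suppose that $(\mu\otimes\mu)(H_t)>1/8$. There is $A\subseteq\Scal^2$ with $(\mu\otimes\mu)(A)\ge1/16$ and
\[
\rho=\Pset_\mu\big((X_s,X_{s'})\in A\text{ for some }0\le s\le s'\le J\big)\le1/128 .
\]
\end{lem}

\begin{proof}
Write $K=K_t$ and define
\[
\varphi(\xi,\xi')=\sum_{(\zeta,\zeta')\in H_t}\frac{\mu(\zeta)K(\zeta,\xi)}{\mu(\xi)}\,K(\xi',\zeta')\in[0,1],\qquad A=\{\varphi\ge1/16\}.
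\]
The mean of $\varphi$ under $\mu\otimes\mu$ equals $(\mu\otimes\mu)(H_t)$, so $(\mu\otimes\mu)(A)\ge1/16$. The event $\mathcal H=\{(X_0,X_J)\in H_t\}$ has probability at most $\epsilon$.

For a word $\omega=(\omega_0,\dots,\omega_m)$, let $n_\omega$ count its occurrences as a consecutive segment of $X_0,\dots,X_J$. Sum over the position of an occurrence and use the lack of memory of $J$. This gives
\[
\E[n_\omega;\,X_0=\zeta,\,X_J=\zeta']=t\Big(1-\frac1t\Big)^m\mu(\zeta)K(\zeta,\omega_0)\Big(\prod_{l<m}P(\omega_l,\omega_{l+1})\Big)K(\omega_m,\zeta'),
\]
and hence
\begin{align}
\E[n_\omega\one_{\mathcal H}]=\varphi(\omega_0,\omega_m)\,\E n_\omega.\label{eq:word}
\end{align}

Call $\omega$ minimal if $(\omega_0,\omega_m)\in A$ and no proper consecutive subword has this property. Then $\rho$ is the probability that some minimal word occurs. Occurrences of minimal words are never nested, so they are ordered in the same way by their starting times and by their ending times. Let $\pi(\omega)$ be the probability that the first of them is $\omega$. Give each occurrence of $\omega$ the weight $\pi(\omega)/\E n_\omega$, and let $W$ be the total weight. Then $\E W=\rho$.

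Consider an occurrence of a minimal word $\omega$, and condition on the path up to its end. The expected total weight of this occurrence and all later ones depends only on $\omega$, by the Markov property. Call it $\gamma(\omega)$. The first occurrence ends at a stopping time, so $\sum_\omega\pi(\omega)\gamma(\omega)=\E W$. Grouping pairs of occurrences by the earlier one, we get
\[
\E W^2\le2\sum_\omega\frac{\pi(\omega)}{\E n_\omega}\,\E n_\omega\,\gamma(\omega)=2\rho .
\]
By \eqref{eq:word} and the Cauchy--Schwarz inequality, $\rho/16\le\E[W\one_{\mathcal H}]\le\sqrt{2\rho\epsilon}$. Thus $\rho\le512\epsilon=1/128$.
\end{proof}

\begin{lem}\label{lem:gates}
Let $\xi_1\sim\mu$. There are finitely many gates, indexed by $j$, and numbers $s_j>0$ such that
\[
\sum_jw_j(\xi)\le1\ \text{ for all }\xi,\qquad \E N_j\le s_jT\ \text{ for all }T\ge t_*,\qquad \sum_j\frac{p_j^2}{s_j}\ge c\,\tb .
\]
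\end{lem}

\begin{proof}
By Lemma \ref{lem:rule}, it suffices to give one family for which the last sum is at least $ct_*$ and one for which it is at least $ch_*$.

\emph{The scale $t_*$.} If $t_*=2$, use the single gate $U=A(\zeta)=\Scal$ with $p=s=1$. Otherwise apply Lemma \ref{lem:pairs} with $t=t_*-1$, and let $A(\zeta)$ be the rows of $A$. Let $\Theta$ be the first $s'$ such that $(X_s,X_{s'})\in A$ for some $s\le s'$. The states with $\mu(A(\zeta))\ge1/32$ have measure at least $1/32$. The states with $\Pset_\zeta(\Theta\le J)>1/2$ have measure at most $1/64$. Let $U$ be the first set minus the second, and let $p=1/64$. Then $\mu(U)\ge1/64$ and $w\le1$.

Since $\Pset(J<k)\le\min\{1,k/t\}$, we have $\E_\zeta\min\{\Theta,t\}\ge t/2$ for $\zeta\in U$. Apply this at the first visit to $U$ after $k_{i-1}$. It shows that $\min\{k_i-k_{i-1},t\}$ has mean at least $t/2$ given the past at $k_{i-1}$. The first $N+1$ of these variables add up to at most $T+t$, and the event $\{i\le N+1\}$ is known at time $k_{i-1}$. Hence $\E N\le2T/t+1\le3T/t$, and we take $s=3/t$.

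\emph{The scale $h_*$.} Assume that $h_*>0$. Let $B$ attain $h_*$, and put $h(\xi)=\E_\xi T_B$. For each $j\ge0$ such that $C_j=\{2^j\le h<2^{j+1}\}$ is nonempty, use the gate $U_j=B$, $A_j(\zeta)=C_j$, $p_j=\mu(C_j)$. The sets $C_j$ partition $B^c$, and $\mu(B^c)\le\mu(B)$, so $\sum_jw_j\le1$.

Under stationarity, let $l\ge0$ be the number of consecutive states $X_1,X_2,\dots$ outside $B$. Let $s_j$ be the probability that $X_0\in B$ and one of $X_1,\dots,X_l$ lies in $C_j$. Each passage of gate $j$ uses a different excursion of this kind, so $\E N_j\le s_jT$.

Decomposing according to the last visit to $B$ gives $h_*=\E[\one_B(X_0)\,l(l+1)/2]$. For $1\le k\le l$ we have $h(X_k)\le\E[l\,|\,X_0,\dots,X_k]$. By Doob's inequality,
\[
\sum_j4^js_j\le\frac43\,\E\Big[\one_B(X_0)\max_{k\le l}h(X_k)^2\Big]\le\frac{16}3\,\E[\one_B(X_0)\,l^2]\le\frac{32}3h_* .
\]
Also $\sum_j2^jp_j\ge h_*/2$. The Cauchy--Schwarz inequality now gives $\sum_jp_j^2/s_j\ge3h_*/128$.
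\end{proof}

\subsection{Lower bound analysis: strong convexity and convexity}
We now build losses that reveal one new stage of the objective per passage of a gate. Fix the gates of Lemma \ref{lem:gates} and a horizon $T\ge\max\{t_*,\max_j1/s_j\}$. Put $m_j=\lceil8s_jT\rceil$. Then
\begin{align}
\Pset(N_j\ge m_j)\le\frac18,\qquad \mathcal V=\sum_j\frac{p_j^2}{m_j}\ge\frac{c\,\tb}T .\label{eq:V}
\end{align}

\paragraph{Coordinates.} Gate $j$ has $2m_j$ stages. We omit the index $j$ when discussing one gate. Stage $i$ has coordinates $a_i$, $b_i$ and $e_{i,\zeta}$ for $\zeta\in U$. The \emph{key} $(i,\zeta)$ is the sum of the unit vectors of $a_i$ and $e_{i,\zeta}$. Different gates have disjoint coordinates, and together these form a space $\R^{n_0}$. We evaluate them at $z=Q^\top x$, where $Q:\R^{n_0}\to\R^d$ is a uniformly random linear isometry.

We use parameters $\Delta\in(0,1)$ and $0<\delta\le\Delta/(16|\Scal|)$. We also use a threshold $\theta$, independent of $Q$ and uniform between $\Delta/(16|\Scal|)$ and $\Delta/(8|\Scal|)$. We will choose $\Delta$ small, then $\delta$ small, and then $d$ large, depending only on $P$ and $T$.

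\paragraph{Losses.} For $\xi\in U$, define the convex function
\[
\Phi(x,\xi)=\max\Big\{2\|x\|-48,\ \max_i\big(a_i+e_{i,\xi}-(2i-1)\Delta\big),\ \max_i\big(b_i-2i\Delta\big)\Big\}.
\]
We call its pieces radial, odd and even. The radial piece is inactive for $\|x\|\le12$, and it is the only active piece for $\|x\|>96$.

Let $\psi(b)=0$ for $|b|\le\delta$ and $\psi(b)=b$ for $|b|\ge2\delta$, with affine interpolation in between. Let $\Phi^i$ be $\Phi$ with $b_i$ replaced by $\psi(b_i)$ in the $i$th even piece. Put $D_i=\Phi-\Phi^i$. Then $|D_i|\le\delta$, and $D_i$ is $4$-Lipschitz. A bar denotes the average over $\xi\sim\mu(\cdot\,|\,U)$.

Order the pairs $(i,\zeta)$ lexicographically. Let $O_{i,\zeta}$ be the set of $z$ for which $(i,\zeta)$ is the last pair with $|e_{i,\zeta}|>\theta$. Put $\chi_{i,\zeta}=\min\{1,\operatorname{dist}_\infty(z,O_{i,\zeta}^c)/\delta\}$. The loss of the gate is
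\begin{align}
F(x;\xi)=u(\xi)\Phi(x,\xi)+\sum_{i,\zeta}\chi_{i,\zeta}\,\big[v_\zeta(\xi)\bar D_i(x)-u(\xi)D_i(x,\xi)\big],\label{eq:loss}
\end{align}
where the terms containing $u(\xi)$ are zero for $\xi\notin U$. The bracket moves the derivative in $b_i$ near $b_i=0$ from the states in $U$ to the states in $A(\zeta)$. It has $\mu$-mean zero, so the mean of $F$ is the convex function $p\bar\Phi$. The sets $O_{i,\zeta}$ are disjoint and each product $\chi_{i,\zeta} D_i$ is $5$-Lipschitz. Hence $F(\cdot;\xi)$ is $12w(\xi)$-Lipschitz.

We take $\Gcal=\sum_jF_j+\frac12\|x\|^2$ in the strongly convex case and $\Gcal=\sum_jF_j$ in the convex case. These losses are semialgebraic. On a dense open set, each maximum above is locally given by one smooth piece and each $\chi_{i,\zeta}$ is locally affine. Let $(G(x;\xi))_{\xi}$ be a limit of the gradients along one sequence in this set that tends to $x$, selected semialgebraically. These vectors are Clarke subgradients, and their mean lies in $\partial f(x)$. Thus Assumption \ref{as:sc} holds with $M=12$ and $\sigma=\Lambda=1$ in the first case. Assumption \ref{as:cvx} holds with $M=12$ and $R=1$ in the second.

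Call $x$ \emph{regular} if $\big||e_{i,\zeta}|-\theta\big|>\delta$ for all the coordinates $e_{i,\zeta}$ of all gates. Near a regular point, each $\chi_{i,\zeta}$ is constant and equals the indicator of $O_{i,\zeta}$. Apart from the known gradient of $\frac12\|x\|^2$, the answer at a regular point has the form
\[
Qy+\beta\,x/\|x\|,\qquad (y,\beta)\in\Gamma,
\]
with $\beta=0$ at $x=0$. Here $\Gamma\subset\R^{n_0}\times\R$ is a finite set that does not depend on $\Delta,\delta,\theta,d$ or $Q$.

In the next lemma, $x_1,\dots,x_T$ are the queries of an arbitrary method, $(y_k,\beta_k)$ describe the answers, and $x_{T+1}=\hat x$.

\begin{lem}\label{lem:span}
Let $\delta$ be small and $d$ be large. Conditionally on the trajectory of the chain and on the random seed of the method, the following holds with probability at least $1/2$. Every $x_k$ is regular, and if $\|x_k\|\le96$ then $Q^\top x_k$ is within $\delta/2$ of $\operatorname{span}(y_1,\dots,y_{k-1})$.
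\end{lem}

\begin{proof}
Feed the method an arbitrary fixed sequence in $\Gamma^{k-1}$, with $k\le T+1$. There are at most $I=(T+1)|\Gamma|^T$ such sequences. The resulting point $x_k$ depends only on $Qy_1,\dots,Qy_{k-1}$, and not on $\theta$. The probability that one of these points is not regular is at most $32In_0|\Scal|\delta/\Delta$. This is at most $1/4$ for small $\delta$.

Let $E=\operatorname{span}(y_1,\dots,y_{k-1})$. Given the restriction of $Q$ to $E$, the image of a unit vector orthogonal to $E$ is uniform on the unit sphere of $(QE)^\perp$. When $\|x_k\|\le96$, the squared distance from $Q^\top x_k$ to $E$ therefore has conditional mean at most $96^2n_0/(d-n_0)$. By Markov's inequality and a union bound, the second property fails with probability at most $1/4$ for large $d$.

Outside these two events, induction on $k$ shows that the true answers form one of the sequences considered.
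\end{proof}

\begin{lem}\label{lem:progress}
On the event of Lemma \ref{lem:span}, the vectors $y_1,\dots,y_T$ vanish on all stages of gate $j$ after stage $N_j+1$, for every $j$.
\end{lem}

\begin{proof}
Fix a gate and consider only its coordinates. Let $k_{i-1}<k\le k_i$, and let $E_{<i}$ be the span of the stages before $i$. We prove two claims by induction on $k$.
\begin{enumerate}
\item[(a)] The vector $y_k$ lies in $E_{<i+1}$.
\item[(b)] If $k<k_i$, then $y_k$ lies in $E_{<i}$ up to a multiple of the key $(i,\xi_k)$. This multiple is zero if $\xi_k\notin U$.
\end{enumerate}
We may assume that $i\le2m$. We may also assume that $\|x_k\|\le96$, since otherwise $y_k=0$.

Let $U'=U\cap\{\xi_s:k_{i-1}<s<k\}$. By the induction hypothesis, the query is within $\delta/2$ of the span of $E_{<i}$ and the keys $(i,\zeta)$ with $\zeta\in U'$. Therefore $b_i$, all coordinates of later stages, and all $e_{i,\zeta}$ with $\zeta\notin U'$ have absolute value at most $\delta/2$. In addition,
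\begin{align}
\Big|a_i-\sum_{\zeta\in U} e_{i,\zeta}\Big|\le|\Scal|\delta.\label{eq:key}
\end{align}
In $\Phi$ and in every $\Phi^{i'}$, the $i$th even piece is strictly larger than all pieces of later stages. This proves (a). For (b), let $k<k_i$ and consider two cases.

Suppose first that the query lies in some $O_{i,\zeta}$. Then $|e_{i,\zeta}|>\theta>\delta/2$, so $\zeta\in U'$. Since $k<k_i$, we have $\xi_k\notin A(\zeta)$. By \eqref{eq:loss}, the loss equals $u(\xi_k)\Phi^i(\cdot,\xi_k)$ near the query. The $i$th even piece of $\Phi^i$ is constant there, and (b) follows.

Otherwise $|e_{i,\zeta}|\le\theta$ for all $\zeta$. By \eqref{eq:key}, $|a_i+e_{i,\zeta}|\le\Delta/2$ for all $\zeta$. The $i$th odd piece is then strictly larger than the $i$th even piece. So the gradient of the first term of \eqref{eq:loss} has the form in (b). The sum in \eqref{eq:loss} has at most one nonzero term, and its index satisfies $i'<i$. If $|b_{i'}|>2\delta$, this term vanishes near the query. If $|b_{i'}|\le2\delta$, the even piece $i'$ is strictly larger than all pieces of stages $i$ and later, in both $\Phi$ and $\Phi^{i'}$ and for every state in $U$. In either situation the term contributes only a vector in $E_{<i}$. This proves (b).

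Since $T<k_{N+1}$, the lemma follows from (a).
\end{proof}

\begin{thm}\label{thm:lower}
Let $\xi_1\sim\mu$, and let $M,\sigma,R>0$. There is $T_0(P)$ such that for every $T\ge T_0(P)$ the following holds in some dimension $d=d(P,T)$. For every method, there is an instance satisfying Assumption \ref{as:sc} with $\Lambda=\sigma$ on which
\[
\E\|\hat x-x^*\|^2\ge c\,\frac{M^2}{\sigma^2}\,\frac{\tb}T .
\]
For every method, there is also an instance satisfying Assumption \ref{as:cvx} on which
\[
\E f(\hat x)-f^*\ge c\,MR\sqrt{\tb/T}.
\]
The losses are semialgebraic. Both bounds hold even if the method is given $P$ and $\xi_1,\dots,\xi_T$ in advance.
\end{thm}

\begin{proof}
By scaling the variable and the losses, we may take $M=12$ and $\sigma=R=1$. It suffices to prove the bounds on average over $Q$ and $\theta$. Call gate $j$ \emph{unfinished} if $N_j<m_j$. On the event of Lemma \ref{lem:span}, if $\|\hat x\|\le96$, Lemma \ref{lem:progress} shows that every unfinished gate satisfies
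\begin{align}
|b_i(\hat x)|\le\delta/2\qquad\text{for }m_j<i\le2m_j.\label{eq:hidden}
\end{align}

\emph{Strong convexity.} Without the radial pieces, the minimizer has norm at most $12$. These pieces are inactive there and can only increase $f$, so they do not change $x^*$. We may project $\hat x$ onto the ball of radius $12$, since this does not increase the error.

Without the radial pieces, the problem separates over the gates. For one gate, take $a_i=b_i=-p/(4m)$ and $e_{i,\zeta}=0$ for all $i$ and $\zeta$. The contribution to $f$, including the quadratic term, is then at most $-p^2/(8m)$. Hence $\bar\Phi(x^*)\le-p/(8m)$, and so $b_i(x^*)\le-p/(8m)+4m\Delta$ for every $i$.

Choose $\Delta$ so small that $4m_j\Delta+\Delta\le p_j/(40m_j)$ for all $j$. By \eqref{eq:hidden}, each unfinished gate contributes at least $m_j(p_j/(10m_j))^2$ to $\|\hat x-x^*\|^2$. The numbers $N_j$ depend only on the trajectory. Lemma \ref{lem:span} and \eqref{eq:V} therefore give
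\[
\E\|\hat x-x^*\|^2\ge\frac12\cdot\frac78\cdot\frac{\mathcal V}{100}\ge\frac{c\,\tb}T .
\]

\emph{Convexity.} In gate $j$, take $a_i=b_i=-p_j/(2m_j\sqrt{\mathcal V})$ and $e_{i,\zeta}=0$. The resulting point has norm one, so $f^*\le-\sqrt{\mathcal V}/2$.

Let $z_j$ be the part of $Q^\top\hat x$ that belongs to gate $j$. Some $b_i$ in this gate is at least $-\|z_j\|/\sqrt{2m_j}$. Thus
\[
\bar\Phi_j(\hat x)\ge-\|z_j\|/\sqrt{2m_j}-4m_j\Delta .
\]
For an unfinished gate, \eqref{eq:hidden} gives instead $\bar\Phi_j(\hat x)\ge-5m_j\Delta$.

Let $\mathcal V'$ be the sum of $p_j^2/m_j$ over the finished gates. Choose $\Delta$ so small that $5\Delta\sum_jp_jm_j\le\sqrt{\mathcal V}/20$. Since $\|\hat x\|\le1$, the Cauchy--Schwarz inequality shows that, on the event of Lemma \ref{lem:span},
\[
f(\hat x)-f^*\ge\frac{\sqrt{\mathcal V}}2-\sqrt{\frac{\mathcal V'}2}-\frac{\sqrt{\mathcal V}}{20}.
\]
The gap is always nonnegative, and this event has probability at least $1/2$ given the trajectory. By \eqref{eq:V}, $\E\mathcal V'\le\mathcal V/8$. Jensen's inequality yields
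\[
\E f(\hat x)-f^*\ge\frac12\Big(\frac12-\frac14-\frac1{20}\Big)\sqrt{\mathcal V}\ge c\sqrt{\tb/T}.\qedhere
\]
\end{proof}

\end{document}
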